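# On Mesa-Optimization in Softmax Attention: From Gradient Descent to Induction Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Two mechanisms are commonly offered for in-context learning in autoregressively trained transformers. A *mesa-optimizer* runs gradient descent on the context. An *induction head* finds earlier tokens that resemble the current one and copies their successors. We determine which of the two a softmax attention head learns by gradient flow on sequences $x_{t+1}=Wx_t$ of length $T$ in dimension $d$. The answer is governed by the rate $\alpha=\lim(\log T)/d$. First, if $\alpha=0$, training produces one step of gradient descent and keeps it forever, and no weight matrices of any size do better. Next, if $\alpha>0$, this mesa-optimizer is transient. At an explicit time of order $d\log d$, *the head leaves gradient descent, moves along Shannon's rate–distortion curve, and stops at rate $\alpha$*. If $\alpha=\infty$ it becomes an induction head, and only then does its error vanish. Finally, we prove the emergence of the mesa-optimizer, and the same departure time, from small Gaussian initialization.

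## 1 Introduction

Transformers trained to predict the next token can learn from their context without changing their weights. The mesa-optimization hypothesis explains this in-context learning (ICL) by an optimization algorithm hidden in the forward pass [2, 3]. The induction-head hypothesis explains it by matching and copying [4].

Zheng et al. [1] proved the first hypothesis for a one-layer *linear* attention model trained on the autoregressive (AR) process $x_{t+1}=Wx_t$. Gradient flow converges to one step of gradient descent (GD) on an in-context least-squares problem. They also found that this mesa-optimizer fails for a Gaussian initial token: on average it predicts one fifth of the next token, however long the context. They proposed softmax attention as a possible remedy and left Gaussian initialization open.

The softmax makes both mechanisms available to the same head. With keys $x_i$, values $x_{i+1}$ and query $x_t$, small logits give a gradient step and large logits give an induction head. This raises two questions:

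1. *Which mechanism does next-token training select, and does it keep it?*
2. *When can a softmax head overcome the limitation of one gradient step?*

Our first contribution answers the first question for all training times (Theorem 4.1). The two mechanisms are the endpoints of one family of predictors, and the context length determines where training stops.

| Context length | The trained head performs | Limiting error for Gaussian $x_1$ |
|---|---|---|
| $d^{1+c}\le T\le e^{o(d)}$ | one step of GD | $2/5$ |
| $T=e^{\alpha d}$, $0<\alpha<\infty$ | optimal lossy retrieval at rate $\alpha$ | explicit, strictly between $0$ and $2/5$ |
| $\log T\gg d$ | matching and copying | $0$ |

Our second contribution is a converse over all weight matrices, with no bound on their norms (Theorem 4.2). For subexponential contexts, the excess error of any head asymptotically equals its squared distance from the gradient step. So one gradient step is optimal exactly when $\log T=o(d)$.

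Section 4.3 treats random initialization. Throughout, the key–query and value matrices are trained jointly with one learning rate, and the loss uses the exact softmax over a finite context.

## 2 Additional related work

### 2.1 Mesa-optimization in linear and softmax attention

Sander et al. [5] characterize optimal linear attention for unitary AR processes. Cole et al. [6] and Zhou et al. [7] prove limitations of linear attention on noisy AR data.

For few-shot regression with Gaussian inputs, Chen et al. [8] and He et al. [9] analyze the training and optimality of softmax attention. Boursier and Boyer [10] transfer training results from linear to softmax attention on long Gaussian prompts; see also [11, 12]. That transfer works because exponential tilting moves a Gaussian mean linearly. An AR trajectory lies on a torus, where tilting saturates, and this saturation drives our results. Our tokens are also deterministic functions of $2d$ random numbers, so concentration over independent tokens is unavailable.

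### 2.2 Retrieval explanations for ICL

Collins et al. [13] study softmax attention as a kernel smoother, and Li et al. [14] train it on a nearest-neighbor task. Singh et al. [15] observe that ICL can give way to in-weights learning. In our setting, one in-context mechanism gives way to another.

The freezing transition of the random energy model [16] has been used to study associative memories [17] and attention at initialization [18]. A related critical scaling appears in [19]. Those works prescribe the temperature, whereas we prove that training selects the critical one. The link between freezing and rate–distortion theory [20] is classical [21]. Our proofs also borrow the cavity method [22] and the conserved imbalance of linear networks [23].

## 3 Problem setup

**Elementary notations.** All limits are taken as $d\to\infty$, with $T=T_d$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ do not depend on $d$ or $T$. A quantity is *negligible* if it is $O(d^{-k})$ for every $k$.

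### 3.1 Data distribution

As in [1], $W=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ has independent entries uniform on the unit circle, and $x_{t+1}=Wx_t$. The initial token $x_1=r\in\mathbb R^d$ is independent of $W$. Put $u_j=r_j^2$, let $u$ be a copy of $u_1$, and let $\mu_k=\mathbb E u^k$.

**Assumption 3.1.** The $r_j$ are i.i.d., symmetric and sub-Gaussian, with a fixed law of variance one, and $u$ is not constant on $\{u>0\}$. Moreover, $T\ge d^{1+c}$ and $(\log T)/d\to\alpha\in[0,\infty]$.

This assumption is always in force. It includes the Gaussian initial token.

### 3.2 Model details

The parameters are $\theta=(W^{KQ},W^{PV})$, two real $d\times d$ matrices. The prediction is

$$
\hat y_t=\sqrt d\,W^{PV}\sum_{i=2}^{t-2}p_i\,x_{i+1},\qquad p_i\propto\exp\Big(\frac{\mathrm{Re}\;x_i^*W^{KQ}x_t}{\sqrt d}\Big).
\tag{1}
$$

These matrices correspond to the two blocks that move during training in [1]. The outer factor $\sqrt d$ offsets the usual logit scaling, so bounded weights give an output on the scale of linear attention. We mask the pair containing the initial token and the pair containing the query.

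### 3.3 Training procedure

**Loss function.** Let $\overline{\mathbb E}$ average over the data and a uniform position $t\in\{4,\dots,T-1\}$. The loss and the error per coordinate are

$$
L(\theta)=\tfrac12\overline{\mathbb E}\|\hat y_t-x_{t+1}\|^2,\qquad \mathcal E(\theta)=2L(\theta)/d .
$$

**Optimization algorithm.** We run $\mathrm d\theta/\mathrm d\tau=-\nabla L(\theta)$. The flow exists for all $\tau\ge0$ because $L$ is smooth and nonnegative.

**Assumption 3.2 (Diagonal initialization).** $W^{KQ}(0)=a_0I$ and $W^{PV}(0)=b_0I$, for constants with $a_0+b_0>0$.

The loss is invariant under conjugating both matrices by a signed permutation. Under Assumption 3.2 they therefore remain of the form $aI$ and $bI$, with $(\dot a,\dot b)=-\frac12\nabla\mathcal E(a,b)$. We call $\beta=a/\sqrt d$ the *inverse temperature* and $g=\sqrt d\,b$ the *gain*.

## 4 Main results

For a function $\phi$, define

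$$
\Delta(\theta,\phi)=\frac1d\,\overline{\mathbb E}\sum_j\big|\hat y_{t,j}-\phi(u_j)\,x_{t+1,j}\big|^2 .
$$

The head *implements* $\phi$ if $\Delta(\theta,\phi)\to0$.

Let $\eta=\mu_2/\mu_3$. One GD step from zero on $\frac12\sum_{i<t}\|x_{i+1}-\widehat Wx_i\|^2$, with step size $\eta/(t-1)$, predicts $\frac{\eta}{t-1}\sum_{i<t}x_{i+1}x_i^*x_t$. Coordinate $j$ of this vector is $\eta u_jx_{t+1,j}$ plus orthogonal terms of total mean square $\eta^2\mu_2(d-1)/(t-1)$. The average of this quantity over $t$ tends to zero. Hence implementing

$$\phi_0(u)=\eta u$$

means agreeing with the mesa-optimizer of [1].

### 4.1 The trained head follows the rate–distortion curve

Let $\psi=I_1/I_0$ be the ratio of modified Bessel functions, and define

$$
\begin{gathered}
\Lambda(\beta)=\mathbb E\log I_0(\beta u),\qquad M(\beta)=\Lambda'(\beta)=\mathbb E[u\,\psi(\beta u)],\qquad Q(\beta)=\mathbb E[u\,\psi(\beta u)^2],\\
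\phi_\beta(u)=\frac{M(\beta)}{Q(\beta)}\,\psi(\beta u),\qquad F(\beta)=\frac{M(\beta)^2}{Q(\beta)} .
\end{gathered}
$$

The family $\phi_\beta$ runs from $\phi_0$ to the exact predictor $\phi_\infty=1$. The error of $\phi_\beta$ is $1-F(\beta)$, which is strictly decreasing by Lemma 5.3. Next put

$$
R(\beta)=\beta M(\beta)-\Lambda(\beta),\qquad D(\beta)=2-2M(\beta).
$$

This is the parametric rate–distortion curve, under squared error, for encoding a uniform point of the torus with radii $|r_j|$ by points of the same torus. We have $R'=\beta M'>0$, $R(0)=0$ and $R(\infty)=\infty$. So there is a unique $\beta_\alpha\in[0,\infty]$ with $R(\beta_\alpha)=\alpha$. Finally, set

$$
\gamma=\frac{\mu_2^2}{4\mu_3}\Big(\frac{\mu_5}{\mu_3}-\frac{\mu_4}{\mu_2}\Big)>0,\qquad \tau_*=\frac{d\log d}{2\gamma}.
$$

**Theorem 4.1 (Emergence and transience of the mesa-optimizer, proof in Appendix A.7).** *Suppose Assumption 3.2 holds, and let $\tau=\tau_d\to\infty$ be any sequence of training times.*

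1. *If $\alpha=0$, then $\theta(\tau)$ implements $\phi_0$.*
2. *If $\alpha>0$ and $(\tau-\tau_*)/d\to-\infty$, then $\theta(\tau)$ implements $\phi_0$.*
3. *If $\alpha>0$, then each $\phi_\beta$ with $0<\beta<\beta_\alpha$ is implemented at some time $\tau_*+O(d)$.*
4. *If $\alpha>0$ and $(\tau-\tau_*)/d\to+\infty$, then $\theta(\tau)$ implements $\phi_{\beta_\alpha}$, and $\beta(\tau)\to\beta_\alpha$.*

Parts 1 and 4 place no upper limit on the training time. To describe the attention pattern itself, define the *retrieval distortion* of weights $p$ as $\frac1d\overline{\mathbb E}\sum_ip_i\|x_i-x_t\|^2$.

**Corollary 4.1 (The trained head retrieves optimally).** *In the setting of part 4, the retrieval distortion tends to $D(\beta_\alpha)$. No choice of probability weights has a smaller limit, even if it depends arbitrarily on the data. If $\alpha<\infty$, the mean entropy of $p$ is $o(d)$. If $\alpha=\infty$, the distortion tends to $0$ and the gain tends to $1$, so the head copies the successors of tokens that match the query.*

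### 4.2 Capability limitation of a softmax head

The outcome for $\alpha=0$ is the best that model (1) can do.

**Theorem 4.2 (One gradient step is the unique optimum, proof in Appendix A.6).** *If $\alpha=0$, there is a sequence $\epsilon_d\to0$ such that all matrices $W^{KQ},W^{PV}$ satisfy*

$$
\Big|\mathcal E(\theta)-\Big(1-\frac{\mu_2^2}{\mu_3}\Big)-\Delta(\theta,\phi_0)\Big|\le\epsilon_d\big(1+\Delta(\theta,\phi_0)\big).
$$

The theorem covers soft attention, nearly hard attention and weights of any rank. Any training method that reaches the optimal error must produce the mesa-optimizer. Combining the two theorems gives two exact conditions.

**Corollary 4.2.** *One GD step is asymptotically optimal among all heads (1) if and only if $\alpha=0$. The head trained under Assumption 3.2 reaches vanishing error if and only if $\alpha=\infty$.*

**Example 4.1 (Gaussian initial token).** Here $\eta=1/5$ and $\tau_*=\frac5{42}d\log d$. The failure found in [1] persists for every subexponential context length: no head has limiting error below $2/5$. For small $\alpha>0$, the trained error is $\frac25-\frac{28}5\alpha+O(\alpha^2)$.

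### 4.3 Beyond the diagonal initialization

**Theorem 4.3 (Gaussian initialization, proof in Appendix A.8).** *Let $K$ be a sufficiently large constant and $T\ge d^{20K}$. Initialize all entries of both matrices independently from $\mathcal N(0,d^{-2K})$. Then parts 1–3 of Theorem 4.1 hold in probability, for times with $\tau/\log d\to\infty$. At the times of part 4, $\mathcal E(\theta(\tau))\le1-F(\beta_\alpha)+o(1)$ in probability.*

## 5 Proof skeleton

Write $A=W^{KQ}/\sqrt d$ and $B=\sqrt d\,W^{PV}$. Fix $t$, put $n=t-1$ and $N=n-2$, and index the pairs by $s=i-1\in\{1,\dots,N\}$. With $z_j=r_j(Ax_t)_j$, the model becomes

$$
p_s\propto\exp\sum_j\mathrm{Re}(z_j\bar\lambda_j^{\,s}),\qquad m_j=\sum_sp_s\lambda_j^s,\qquad o_j=\lambda_jr_jm_j,\qquad \hat y_t=Bo .
$$

The first step is to condition on $\mathcal F=\sigma(r,\lambda_1^n,\dots,\lambda_d^n)$. This fixes the query and every $z_j$, whatever $A$ is. The $\lambda_j$ remain independent, each uniform on a coset of the $n$-th roots of unity. In particular, $\mathbb E[\lambda_j^k\mid\mathcal F]=0$ unless $n$ divides $k$.

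Extend $\psi$ to $\mathbb C$ by $\psi(z)=\psi(|z|)z/|z|$. It is the mean of the density proportional to $e^{\mathrm{Re}(z\bar\zeta)}$ on the unit circle. Its derivatives of every order are bounded, and $\psi(z)=z/2-z|z|^2/16+O(|z|^5)$.

Let $q=q^{(j)}$ be the attention weights with the $j$-th summand deleted from each logit, and let $\Pi=\mathbb E[\|p\|^2\mid\mathcal F]$.

**Lemma 5.1 (Cavity formula).** *Put $\xi_j=m_j-\psi(z_j)-\sum_sq_s\lambda_j^s$. Then*

$$
\mathbb E[|\xi_j|^2\mid\mathcal F]\le C|z_j|^2e^{C|z_j|}\,\Pi,\qquad \mathbb E[|m_j-\psi(z_j)|^2\mid\mathcal F]\le Ce^{C|z_j|}\,\Pi .
\tag{2}
$$

*Moreover, if $|z_j|\ge\delta$ with $\delta\in(0,1]$, then*

$$
|\mathbb E[m_j\mid\mathcal F]|\ge\psi(\delta)-C\Pi^{1/4}.
\tag{3}
$$

So spread-out attention has output close to $o^\infty_j=\lambda_jr_j\psi(z_j)$. Let $L^\infty$ be the loss with $o^\infty$ in place of $o$, and let $\varepsilon(A)=\frac1d\overline{\mathbb E}\|o-o^\infty\|^2$. Attention stays spread out all the way to $\beta_\alpha$.

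**Lemma 5.2 (Before freezing).**

*(a) If $\|A\|_F=O(1)$ and $\|A\|\to0$, then $\varepsilon(A)\le T^{-1+o(1)}$.*

*(b) Let $0<\bar\beta<\beta_\alpha$. There is $\epsilon_0>0$ such that $\varepsilon(A)$ is negligible, uniformly over $\|A-\beta\Sigma\|\le\epsilon_0$ with $0\le\beta\le\bar\beta$ and $\Sigma$ a diagonal sign matrix.*

*If also $\|W^{PV}\|=O(1)$, then $\|\nabla L-\nabla L^\infty\|_F$ is at most $d^CT^{-1/5}$ in case (a), and negligible in case (b).*

For scalar weights, $(Bo^\infty)_j=g\psi(\beta u_j)x_{t+1,j}$. Hence $2L^\infty/d$ equals

$$
\ell(a,b)=1-2gM(\beta)+g^2Q(\beta)=1-F(\beta)+F(\beta)v^2,\qquad v=\frac{gQ(\beta)}{M(\beta)}-1 .
$$

**Lemma 5.3 (Sharper attention is better).** *$F$ is smooth and even, with $F(\beta)=\mu_2^2/\mu_3+\gamma\beta^2+O(\beta^4)$ and $\gamma>0$. Moreover, $F'>0$ on $(0,\infty)$ and $F(\infty)=1$.*

In linear attention, $a^2-b^2$ is conserved. Under the softmax it grows slowly, at a speed close to $\beta F'(\beta)$. This growth ends the GD phase.

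**Lemma 5.4 (Slow drift).** *Fix $\bar\beta>0$. Let $(a,b)$ start at $(a_0,b_0)+o(1)$ with $a_0+b_0>0$, and consider an initial time interval on which $|\beta|\le\bar\beta$ and $(\dot a,\dot b)=-\frac12\nabla\ell+O(d^{-3})$. On this interval:*

- *$b$ and $ab$ are bounded, and $a$ is bounded for times $O(d)$;*
- *after a bounded time, $|v|\le Ce^{-c\tau}+C/d$;*
- *$\beta$ is within $o(1)$ of an increasing function, which reaches each fixed $x\in(0,\bar\beta)$ at time $\tau_*+d\,(G(x)+o(1))$.*

*Here $G'=2/F'$, and the additive constant in $G$ is determined by $a_0^2-b_0^2$.*

Past $\beta_\alpha$, the context contains no better matches, and further sharpening only adds noise. For $A=\beta I$, put $\nu_j=\bar\lambda_j^{\,n}m_j$, so that $o_j=\nu_jx_{t+1,j}$. Let $\langle\cdot\rangle$ denote $\overline{\mathbb E}$ together with an average over $j$, and put $M_d(\beta)=\langle u\,\mathrm{Re}\,\nu\rangle$.

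**Lemma 5.5 (After freezing).** *Let $0<\alpha<\infty$, and consider scalar weights with $\liminf\beta\ge\beta_\alpha$. Then $M_d(\beta)\to M(\beta_\alpha)$. If $\limsup\mathcal E\le1-F(\beta_\alpha)$, the weights implement $\phi_{\beta_\alpha}$. For each fixed $\beta>\beta_\alpha$, we have $\liminf\min_g\mathcal E>1-F(\beta_\alpha)$.*

Lemmas 5.1–5.5 are proved in Appendices A.1–A.5.

## 6 Conclusion and discussion

On this AR process, gradient descent and the induction head are the zero-rate and infinite-rate limits of one retrieval mechanism. Training finds the gradient step first. It keeps that step when the context is subexponential, and otherwise sharpens attention until its rate matches $(\log T)/d$.

**Limitations.** The results are asymptotic, and we report no simulations. They concern one head with the wiring and scaling in (1), noiseless data and the population loss. For $0<\alpha<\infty$, we do not claim that $\phi_{\beta_\alpha}$ is optimal among all matrices. In that range, Theorem 4.3 bounds the error at late times but does not identify the predictor.

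## Appendix A: Proofs

We use the Hanson–Wright inequality in bilinear form. If $(X_j,Y_j)_{j\le d}$ are independent pairs of centered, uniformly sub-Gaussian variables and $H$ is deterministic, then $S=X^*HY-\mathbb E X^*HY$ satisfies

$$
\mathbb P(|S|\ge y)\le C\exp\big(-c\min\{y^2/\|H\|_F^2,\;y/\|H\|\}\big).
$$

The proof in [24] gives this form: it treats the diagonal by Bernstein's inequality and the rest by decoupling, and both steps need only independence across $j$. For a family of at most $T^2$ such forms, a union bound gives

$$
\max|S|\le C\big(\|H\|_F\sqrt{\log T}+\|H\|\log T\big),
\tag{4}
$$

both with probability $1-1/T$ and in each fixed $L^k$ norm.

### A.1 Proof of Lemma 5.1

Drop the index $j$. Condition on $\mathcal F$ and on the other eigenvalues, so that $z$ and $q$ are fixed. Then $p_s=q_se^{\mathrm{Re}(z\bar\lambda^s)}/Z$ with $|\log Z|\le|z|$, and

$$
m-\psi(z)=Z^{-1}\sum_sq_sf(\lambda^s),\qquad f(\zeta)=e^{\mathrm{Re}(z\bar\zeta)}\big(\zeta-\psi(z)\big).
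$$

The function $f(\zeta)-\zeta$ has mean zero on the circle and $C^2$ norm at most $C|z|e^{C|z|}$. It therefore equals $\sum_{l\ne0}c_l\zeta^l$ with $|c_l|\le C|z|e^{C|z|}l^{-2}$.

The map $s\mapsto ls \bmod n$ is at most $|l|$-to-one, so $\|\sum_sq_s\lambda^{ls}\|_{L^2}\le|l|^{1/2}\|q\|$. Summing over $l$ and using $|Z^{-1}-1|\le|z|e^{|z|}$ gives

$$
\|\xi\|_{L^2}\le C|z|e^{C|z|}\|q\|,\qquad\|m-\psi(z)\|_{L^2}\le Ce^{C|z|}\|q\| .
\tag{5}
$$

This holds for any probability vector $q$ that does not depend on $\lambda$. Since $q_s\le e^{2|z|}p_s$, (2) follows.

For (3), let $k=\lceil\Pi^{-1/2}\rceil$. We have $k\le N$ because $\Pi\ge1/N$. Lower the $k$ largest entries of $q$ to the $k$-th largest value and renormalize. The resulting vector $\tilde q$ has $\|\tilde q\|^2\le1/k$. Define $\tilde p$ and $\tilde m$ from $\tilde q$ as above.

Outside those $k$ entries, $\tilde p_s\ge p_s$. Hence $|m-\tilde m|\le\|p-\tilde p\|_1\le2\sqrt k\,\|p\|$.

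Put $\omega=z/|z|$. The quantity $\mathrm{Re}(\bar\omega\tilde m)$ is nondecreasing in $|z|$, since it is the derivative of a log-partition function. Reducing $z$ to $\delta\omega$ and applying (5) shows that its mean is at least $\psi(\delta)-Ck^{-1/2}$. Thus $|\mathbb E[m\mid\mathcal F]|\ge\psi(\delta)-Ck^{-1/2}-2\sqrt{k\Pi}$, which gives (3). ∎

### A.2 Proof of Lemma 5.2

Each $z_j$ is sub-exponential with norm $O(\|A\|)$. By (2),

$$
\varepsilon(A)\le\frac1d\sum_j\overline{\mathbb E}\big[u_j\min\{4,Ce^{C|z_j|}\Pi\}\big].
$$

If $\|A\|\to0$, Hölder's inequality gives $\varepsilon(A)\le C_\epsilon(\overline{\mathbb E}\Pi)^{1-\epsilon}$ for every $\epsilon\in(0,1)$. If $\|A\|=O(1)$, first use $\min\{4,y\}\le4y^c$ with a small $c$ to obtain $\varepsilon(A)\le C(\overline{\mathbb E}\Pi)^c$. It remains to bound $\overline{\mathbb E}\Pi$.

**Step one: case (a).** The logits are centered. By (4), they are all $o(\log T)$ with probability $1-1/T$. So $\mathbb E\|p\|^2\le T^{o(1)}/N+1/T$, and the average over $t$ is $T^{-1+o(1)}$.

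**Step two: case (b).** Choose $\beta'\in(\bar\beta,\beta_\alpha)$ and $\alpha'\in(R(\beta'),\alpha)$, and put

$$6\delta=(1-\bar\beta/\beta')(\alpha'-R(\beta')).$$

All but an exponentially small fraction of positions have $\alpha_t:=(\log N)/d\ge\alpha'$. Fix such a position. For $0\le\beta\le\bar\beta$, convexity of $\Lambda$ gives

$$
\alpha_t+\Lambda(\beta)-\frac{\beta}{\beta'}\big(\alpha_t+\Lambda(\beta')\big)\ge\Big(1-\frac\beta{\beta'}\Big)\big(\alpha_t-R(\beta')\big)\ge6\delta .
\tag{6}
$$

Let $\Lambda_r(\beta)=\frac1d\sum_j\log I_0(\beta u_j)$. Outside an event of negligible probability,

$$
\max_ju_j\le\sqrt d,\qquad\sum_ju_j^2\le2\mu_2d,\qquad\sup_{[0,\beta']}|\Lambda_r-\Lambda|\le\delta .
$$

Indeed, all moments of $u$ are finite, and monotonicity reduces the supremum to a finite grid. Condition on such an $r$.

First take $A=\beta\Sigma$, and let $Z(\beta)$ be the sum of the exponentiated logits. Then $\mathbb E_\lambda Z(\beta)=e^{d(\alpha_t+\Lambda_r(\beta))}$. Define

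$$
J(\beta)=\alpha_t+\Lambda_r(\beta)-\tfrac1d\mathbb E_\lambda\log Z(\beta),\qquad J(0)=0 .
$$

Suppose $J(\beta)\le\delta$. Changing $\lambda_j$ changes $\log Z(\beta)$ by at most $2\beta u_j$. The bounded-differences inequality and Markov's inequality therefore give, with probability $1-2e^{-cd}$,

$$
\log Z(\beta)\ge d\big(\alpha_t+\Lambda(\beta)-3\delta\big),\qquad\log Z(\beta')\le d\big(\alpha_t+\Lambda(\beta')+2\delta\big).
$$

On this event, (6) yields $\max_sp_s\le Z(\beta')^{\beta/\beta'}/Z(\beta)\le e^{-\delta d}$. Differentiating $J$ and applying (2), we get

$$
|J'(\beta)|\le\frac1d\sum_ju_j\,\mathbb E_\lambda|m_j-\psi(z_j)|\le Ce^{C\sqrt d-cd}.
$$

So for large $d$, $J$ cannot reach $\delta$ on $[0,\bar\beta]$, and the bound on $\max_sp_s$ holds for every $\beta$ in this interval.

Perturbing $A$ by $\epsilon_0$ in operator norm changes each logit by at most $\epsilon_0\|r\|^2\le C\epsilon_0d$. For small $\epsilon_0$ we still have $\max_sp_s\le e^{-\delta d/2}$ on the same event. Hence $\overline{\mathbb E}\Pi$ is negligible.

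**Step three: gradients.** Every token has norm $\|r\|$, and every logit is $\|r\|^2$-Lipschitz in $A$. Thus, for bounded $\|W^{PV}\|$, the Hessians of $L$ and $L^\infty$ are bounded by $d^C$ uniformly in $T$. Also $|L-L^\infty|\le d^C\varepsilon^{1/2}$.

Taylor's formula on a ball of radius $h$ bounds the gradient difference by $d^C(h^{-1}\sup\varepsilon^{1/2}+h)$. In case (a), take $h=T^{-1/4}$. In case (b), halve $\epsilon_0$ and take $h=d^{-k}$ with $k$ arbitrary. ∎

### A.3 Proof of Lemma 5.3

The expansion of $\psi$ gives

$$
M=\tfrac\beta2\big(\mu_2-\tfrac18\mu_4\beta^2+O(\beta^4)\big),\qquad Q=\tfrac{\beta^2}4\big(\mu_3-\tfrac14\mu_5\beta^2+O(\beta^4)\big).
$$

The functions $M/\beta$ and $Q/\beta^2$ are smooth, even and positive. This gives the smoothness and expansion of $F$. Strict log-convexity of the moments gives $\gamma>0$, and dominated convergence gives $F(\infty)=1$.

For real $z>0$, let $e(z)=z\psi'(z)/\psi(z)>0$. The Bessel identity $\psi'=1-\psi/z-\psi^2$ implies

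$$ze'=1-e^2-2z\psi e .$$

Near zero, $e=1-z^2/4+O(z^4)$, so $e'<0$ there. At a first positive zero of $e'$ we would have $e''\ge0$. But differentiating the equation there gives $ze''=-2e\,(z\psi)'<0$. Hence $e$ is strictly decreasing.

With $\psi$ and $e$ evaluated at $\beta u$,

$$
\frac{\beta F'}{2F}=\frac{\mathbb E[u\psi e]}{\mathbb E[u\psi]}-\frac{\mathbb E[u\psi^2e]}{\mathbb E[u\psi^2]} .
$$

Under the law reweighted by $u\psi$, the right side is $-\mathrm{Cov}(\psi,e)/\mathbb E\psi$. It is positive because $\psi$ increases, $e$ decreases, and $u$ is not constant under that law. ∎

### A.4 Proof of Lemma 5.4

**Step one: the linear phase.** For bounded $(a,b)$, the expansions above give

$$
-\tfrac12\nabla\ell=\tfrac{\mu_3}4(2\eta-ab)\,(b,a)+O\big((|a|+|b|)^3/d\big).
\tag{7}
$$

The limiting system conserves $\Gamma=a^2-b^2$ and keeps $a+b$ positive. It also satisfies

$$\tfrac{\mathrm d}{\mathrm d\tau}(ab)=\tfrac{\mu_3}4(a^2+b^2)(2\eta-ab).$$

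While $ab<2\eta$ the sum $a+b$ increases, and otherwise $a^2+b^2\ge4\eta$. So $ab\to2\eta$, and both coordinates are eventually positive.

Since $\beta M/Q=2\eta+O(\beta^2)$, continuous dependence shows the following. For any small $v_0>0$, our trajectory has $a,b>0$, $|v|<v_0$ and $\Gamma=a_0^2-b_0^2+o(1)$ at some bounded time.

**Step two: the gain stays optimal.** Put $h(\beta)=-\beta(\log(M/Q))'=1+O(\beta^2)$. Direct differentiation gives

$$
b\,\partial_b\ell=2Fv(1+v),\qquad a\,\partial_a\ell=-\beta F'(1-v^2)+2Fhv(1+v).
$$

Consider the region $|v|\le v_0$, $\Gamma\ge a_0^2-b_0^2-1$, $0<\beta\le\bar\beta$. There $ab\asymp1$, so $a\ge c$ and $cd^{-1/2}\le b\le C$. By Lemma 5.3, $\beta F'\asymp\beta^2\ge c/d$. Therefore

$$
\frac{\dot v}{1+v}=\frac{\dot b}b+h\frac{\dot a}a=-F(1+v)\Big(\frac1{b^2}+\frac{h^2}{a^2}\Big)v+O(1/d),
$$

$$
\dot\Gamma=\beta F'(1-v^2)+2F(1-h)v(1+v)+O(d^{-5/2})=\beta F'(\beta)\big(1+O(|v|+1/d)\big).
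$$

If $v_0$ is small, $\Gamma$ increases and $|v|$ cannot cross $v_0$. The trajectory stays in the region, and $|v|\le Ce^{-c\tau}+C/d$. After a time $O(\log d)$ we have $v=O(1/d)$, while $\Gamma$ has changed by $o(1)$.

**Step three: the departure time.** From then on, $b^2=4\eta^2/a^2+O(1/d)$. Define $\tilde a>0$ by $\Gamma=\tilde a^2-4\eta^2/\tilde a^2$, and put $\tilde\beta=\tilde a/\sqrt d$. Then $\tilde\beta=\beta(1+O(1/d))$, and the equation for $\Gamma$ becomes

$$
2d\Big(1+\frac{4\eta^2}{d^2\tilde\beta^4}\Big)\frac{\mathrm d\tilde\beta}{\mathrm d\tau}=F'(\tilde\beta)\big(1+O(1/d)\big).
$$

In particular, $\tilde\beta$ increases at a relative rate $O(1/d)$, so $a$ is bounded for times $O(d)$.

The starting value of $\tilde a$ tends to the positive solution $a_*$ of $a_*^2-4\eta^2/a_*^2=a_0^2-b_0^2$. Separate variables and use $2/F'(y)=1/(\gamma y)+O(y)$. The time at which $\tilde\beta=x$ then satisfies

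$$
\frac\tau d=\frac1\gamma\log\frac{x\sqrt d}{a_*}+\int_0^x\Big(\frac2{F'(y)}-\frac1{\gamma y}\Big)\mathrm dy+\frac{\eta^2}{\gamma a_*^4}+o(1).
$$

This is the claimed formula. ∎

### A.5 Proof of Lemma 5.5

Let $f$ be real with $|f(u)|\le Cu$, and put $Y_s=\sum_jf(u_j)\,\mathrm{Re}\,\lambda_j^{s-n}$. Any probability weights satisfy $\sum_sp_sY_s\le\log\sum_se^{Y_s}$. Jensen's inequality, applied given $r$, yields

$$
\langle f(u)\,\mathrm{Re}\,\nu\rangle\le\frac{\log T}d+\mathbb E\log I_0(f(u)).
\tag{8}
$$

The function $M_d$ is the derivative of $\frac1d\overline{\mathbb E}\log Z(\beta)$, so it is nondecreasing. By Lemma 5.2 it converges to $M$ on $[0,\beta_\alpha)$. Hence $\liminf M_d(\beta)\ge M(\beta_\alpha)$.

Write $\psi_\alpha(u)=\psi(\beta_\alpha u)$. Apply (8) to $f=\beta_\alpha u+\epsilon uk(u)$, with $k$ bounded. Since $\alpha+\Lambda(\beta_\alpha)=\beta_\alpha M(\beta_\alpha)$, we obtain

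$$
\epsilon\,\langle uk\,\mathrm{Re}\,\nu\rangle\le\epsilon\,\mathbb E[uk\psi_\alpha]+C\epsilon^2+o(1).
$$

Both signs of $\epsilon$ are allowed, so $\langle uk\,\mathrm{Re}\,\nu\rangle\to\mathbb E[uk\psi_\alpha]$. Taking $k=1$ gives $M_d(\beta)\to M(\beta_\alpha)$. Taking $k=\psi_\alpha$ as well gives

$$
\mathcal E=1-2g\big(M(\beta_\alpha)+o(1)\big)+g^2\big(Q(\beta_\alpha)+V+o(1)\big),\qquad V=\langle u|\nu-\psi_\alpha|^2\rangle .
$$

If $\limsup\mathcal E\le1-F(\beta_\alpha)$, this forces $V\to0$ and $g\to M(\beta_\alpha)/Q(\beta_\alpha)$. That proves the second claim.

For the last claim, it suffices to bound $V$ from below at a fixed $\beta>\beta_\alpha$. Condition on $r$ and on the eigenvalues other than $\lambda_j$, so that $\lambda_j$ is uniform on the whole circle. Because $A$ is diagonal, $q^{(j)}$ is fixed. The normalizer $Z$ of Appendix A.1 satisfies

$$
Z\le e^{\beta u_j},\qquad\mathbb E Z=I_0(\beta u_j)\ge1,\qquad\mathbb E[Z\nu_j]=I_1(\beta u_j).
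$$

Therefore $\mathbb E|\nu_j-\psi_\alpha(u_j)|\ge e^{-\beta u_j}\big(\psi(\beta u_j)-\psi_\alpha(u_j)\big)$. This bounds $V$ below by a positive constant independent of $d$. ∎

### A.6 Proof of Theorem 4.2

Fix $t$ and put $\rho_j=(1-\eta u_j)x_{t+1,j}$. In complex $L^2$ these variables are orthogonal, with squared norm $1-\mu_2^2/\mu_3\le1$. Each $\rho_j$ is also orthogonal to $\eta u_jx_{t+1,j}$.

Let $P$ be the orthogonal projection in $L^2$ onto $\mathcal O=\mathrm{span}(o_1,\dots,o_d)$. We show that

$$
\sum_j\|P\rho_j\|_{L^2}^2=o(d)\quad\text{uniformly in }A\text{ and }t .
\tag{9}
$$

This suffices. It gives $|\mathbb E\,\rho^*Bo|\le o(\sqrt d)\,(\mathbb E\|Bo\|^2)^{1/2}$ for every $B$. Now expand the square of

$$\hat y_{t,j}-x_{t+1,j}=(\hat y_{t,j}-\eta u_jx_{t+1,j})-\rho_j,$$

sum over $j$ and average over $t$. The normalized cross term is $o(1)(1+\Delta^{1/2})$, which proves the theorem.

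By Bessel's inequality, each vector in an orthonormal basis of $\mathcal O$ contributes at most $1$ to (9). We may therefore discard $o(d)$ dimensions of $\mathcal O$. Take any sequence of pairs $(A,t)$. Passing to a subsequence, assume $\mathbb E\|p\|^2\to\kappa\in[0,1]$.

**Case one: $\kappa>0$.** Recall that $o=\sum_sp_sx_{s+2}$. For an orthogonal projection $H$ on $\mathbb C^d$, apply (4) to the forms $x_{s+2}^*Hx_{s'+2}$. Their mean is $\mathrm{rank}\,H$ if $s=s'$, and zero otherwise. Since $\log T=o(d)$,

$$\mathbb E\|Ho\|^2\ge\mathbb E\|p\|^2\,\mathrm{rank}\,H-o(d).$$

So only $o(d)$ eigenvalues of $\mathbb E[oo^*]$ lie below $\kappa/2$. Discard them. The rest of $\mathcal O$ has an orthonormal basis $o'=Uo$ with $\|U\|\le\sqrt{2/\kappa}$.

Let $\rho'_j=\rho_j\mathbf 1_{|r_j|\le k}$ for a fixed $k$. By (4), the nuclear norm of $\mathbb E[o\rho'^*]$ is at most

$$\sup_{\|H\|\le1}\mathbb E\max_s|\rho'^*Hx_{s+2}|=o(d).$$

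Thus $\mathbb E[o'\rho'^*]$ has nuclear norm $o(d)$ and operator norm at most $1$. Its squared Frobenius norm is $o(d)$, which is (9) for $\rho'$. Letting $k\to\infty$ gives (9).

**Case two: $\kappa=0$.** We first show that most rows of $A$ are small. For an $\mathcal F$-measurable unit vector $w$, each $\mathrm{Re}\sum_j\bar w_j\lambda_j^s$ is conditionally centered and sub-Gaussian with variance proxy $1$. Its maximum over $s$ has conditional mean at most $\sqrt{2\log T}$. Taking $w$ parallel to $\mathbb E[m\mid\mathcal F]$ gives

$$\sum_j|\mathbb E[m_j\mid\mathcal F]|^2\le2\log T=o(d).$$

Since $\Pi\to0$ in probability, (3) implies $\mathbb E\,\#\{j:|z_j|\ge\delta\}=o(d)$ for each $\delta>0$.

Let $\sigma_j$ be the norm of row $j$ of $A$. Then $\mathbb E|z_j|^2\ge\sigma_j^2$ and $\|z_j\|_{L^k}\le C_k\sigma_j$. The Paley–Zygmund inequality gives $\mathbb P(|z_j|\ge\sigma_j/2)\ge c$. So, after discarding $o(d)$ of the generators $o_j$, we may assume $\max_j\sigma_j\to0$.

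Next consider the closed subspace $\mathcal H=\{\sum_l\lambda_lf_l:f_l\in L^2(\mathcal F)\}$, which contains every $\rho_l$. Write

$$
o_j=\lambda_jr_j\psi(z_j)+r_j\sum_sq^{(j)}_s\lambda_j^{s+1}+\lambda_jr_j\xi_j .
$$

The middle term is orthogonal to $\mathcal H$, because neither $s$ nor $s+1$ is divisible by $n$. By (2) and $|\xi_j|\le3$,

$$
\mathbb E|r_j\xi_j|^2\le C\,\mathbb E[u_j|z_j|^2\Pi]+9\,\mathbb E[u_j\mathbf 1_{|z_j|>1}]\le C\sigma_j^2(\mathbb E\Pi)^{1/2}+C\sigma_j^4 .
$$

Since $\psi(z)=z/2+O(|z|^3)$, it follows that

$$
P_{\mathcal H}o_j=S_j+e_j,\qquad S_j=\tfrac12\lambda_jr_jz_j,\qquad\|S_j\|_{L^2}\ge\sigma_j/2,\qquad\|e_j\|_{L^2}\le o(1)\,\sigma_j,
$$

uniformly in $j$. The $S_j$ are mutually orthogonal, and $S_j\perp\rho_l$ for $l\ne j$. Also

$$\mathbb E[\bar\rho_jS_j]=\tfrac12A_{jj}(\mu_2-\eta\mu_3)=0.$$

Indices with $\sigma_j=0$ have $S_j=e_j=0$. On the span of the remaining $S_j$, the linear map $S_j\mapsto e_j$ has squared Hilbert–Schmidt norm $o(d)$. It therefore has norm $o(1)$ on a subspace of codimension $o(d)$. Consequently, on a subspace of $\mathcal O$ of codimension $o(d)$, every $y$ satisfies

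$$
\sum_l|\mathbb E\bar\rho_ly|^2\le o(1)\,\|P_{\mathcal H}y\|_{L^2}^2\le o(1)\,\|y\|_{L^2}^2 .
$$

Summing over an orthonormal basis proves (9). ∎

### A.7 Proof of Theorem 4.1 and Corollary 4.1

**Part 1.** On bounded sets of $(a,b)$, Lemma 5.2(a) and $T\ge d^{1+c}$ give $|\mathcal E-\ell|\le T^{-c'}$. By (4) with $H=I/\sqrt d$, the $k$-th derivatives of $\mathcal E-\ell$ are $O(d\log^kT)$. In each variable, apply the interpolation inequality

$$\|f'\|_\infty\le C_k\big(\|f\|_\infty+\|f\|_\infty^{1-1/k}\|f^{(k)}\|_\infty^{1/k}\big).$$

For large fixed $k$ it shows that $\nabla\mathcal E-\nabla\ell\to0$ uniformly on bounded sets.

The flow therefore converges to the limiting system of (7) on bounded time intervals. For each $\epsilon>0$, it reaches $\mathcal E\le1-F(0)+\epsilon$ at a bounded time. The error never increases, so Theorem 4.2 gives $\Delta(\theta(\tau),\phi_0)\to0$.

**Parts 2 and 3.** Fix $\bar\beta<\beta_\alpha$. Lemma 5.2(b) supplies the hypothesis of Lemma 5.4 while $b$ is bounded, and Lemma 5.4 keeps $b$ bounded. By continuity, both apply until $\beta$ reaches $\bar\beta$. The head is then negligibly far from $(1+v)\phi_\beta$, with $v\to0$.

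At time $\tau_*+dG(x)$ we have $\beta\to x$, which gives part 3. If $(\tau-\tau_*)/d\to-\infty$, no fixed $x>0$ has been reached. Then $\beta\to0$, which gives part 2.

**Part 4.** Fix $0<x'<x<\beta_\alpha$. After time $\tau_*+dG(x)$, the error is at most $1-F(x)+o(1)$. At $\beta=x'$, the smallest error over all gains tends to $1-F(x')$, which is larger. So $\beta$ never returns to $x'$. Letting $x',x\uparrow\beta_\alpha$ gives

$$\liminf\beta(\tau)\ge\beta_\alpha,\qquad\limsup\mathcal E(\theta(\tau))\le1-F(\beta_\alpha).$$

If $\alpha=\infty$, this is the claim. Otherwise Lemma 5.5 shows that the head implements $\phi_{\beta_\alpha}$. It also shows that the error at any fixed $\beta''>\beta_\alpha$ exceeds $1-F(x)$ by a constant once $x$ is close to $\beta_\alpha$. So the flow never reaches $\beta''$, and $\beta(\tau)\to\beta_\alpha$.

**Corollary 4.1.** The retrieval distortion of any weights is $2-2\langle u\,\mathrm{Re}\,\nu\rangle$.

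For $\alpha<\infty$, Lemma 5.5 gives its limit for the trained head. Inequality (8) with $f=\beta_\alpha u$ gives the matching bound for arbitrary weights. The mean entropy divided by $d$ is

$$\tfrac1d\overline{\mathbb E}\log N+\int_0^\beta M_d-\beta M_d(\beta)\;\longrightarrow\;\alpha-R(\beta_\alpha)=0 .$$

For $\alpha=\infty$, monotonicity of $M_d$ and $\beta\to\infty$ give $M_d(\beta)\to1$. So the distortion vanishes, and $\langle u|\nu-1|^2\rangle\le2-2M_d\to0$. Together with $\mathcal E\to0$, this forces $g\to1$. ∎

### A.8 Proof of Theorem 4.3

Put $\sigma=d^{-K}$, and let $a_k,b_k$ be the diagonal entries of $W^{KQ},W^{PV}$. With probability tending to one, both matrices start with Frobenius norm at most $2\sigma d$, and $|a_k+b_k|\ge\sigma d^{-2}$ for every $k$. We work on this event.

**Step one: the limiting loss separates.** The $\lambda_k$ are orthonormal given $\mathcal F$, so $L^\infty=\frac12\sum_k\ell_k$ with

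$$
\ell_k=1-2g_kM(\beta_k,w_k)+(g_k^2+\|w_k'\|^2)\,Q(\beta_k,w_k).
$$

Here $\beta_k=A_{kk}$ and $g_k=B_{kk}$. The vector $w_k$ is the off-diagonal part of row $k$ of $A$, and $w'_k$ is the off-diagonal part of column $k$ of $B$. The functions

$$M(\beta_k,w_k)=\mathbb E\,\mathrm{Re}[\bar x_{t,k}r_k\psi(z_k)],\qquad Q(\beta_k,w_k)=\mathbb E[u_k|\psi(z_k)|^2]$$

reduce to $M(\beta_k)$ and $Q(\beta_k)$ at $w_k=0$. Their derivatives of each fixed order are bounded uniformly in $d$.

Both functions are even in $w$. In $\beta$, $M$ is odd and $Q$ is even. Also $Q$ has a minimum at the origin. Hence

$$
\|\nabla_w^2M\|\le C|\beta|,\qquad\nabla_w^2Q\succeq-C(\beta^2+\|w\|^2)I .
\tag{10}
$$

We now use a continuity argument. For $\alpha=0$, it runs to time $C_K\log d$, with $C_K$ a large constant. For $\alpha>0$, fix $0<x<\bar\beta<\beta_\alpha$ and run to time $\tau_*+dG(x)$, where $G$ corresponds to $a_0=b_0$. The provisional assumptions are:

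- the off-diagonal parts of both matrices have Frobenius norm at most $\sigma^{3/4}$;
- all $|b_k|$ and $|a_kb_k|$ are at most a large constant;
- $A$ satisfies Lemma 5.2(a) if $\alpha=0$, and Lemma 5.2(b) if $\alpha>0$.

Under these assumptions, $\|\nabla L-\nabla L^\infty\|_F\le\sigma^2$ for large $K$. Since $\ell_k$ is even in $w_k$ and in $w_k'$, their effect on the diagonal gradient is $O(d^C\sigma^{3/2})$. So

$$
(\dot a_k,\dot b_k)=-\tfrac12\nabla\ell(a_k,b_k)+O(\sigma^{5/4}).
\tag{11}
$$

**Step two: the diagonal entries synchronize.** Put $y_\pm=a_k\pm b_k$, and fix a small $\delta>0$. While $|y_\pm|\le\delta$, equations (7) and (11) give

$$\dot y_\pm=\pm\tfrac{\mu_3}4(2\eta-a_kb_k)\,y_\pm+O\big((|y_+|+|y_-|)^3/d+\sigma^{5/4}\big).$$

As long as $|y_+|\ge\sigma d^{-2}$ and $|y_-|\le4\sigma d+|y_+|$, the remainder is $O(|y_+|/d)$. Then $|y_+|$ grows exponentially and $|y_-|\le4\sigma d+C|y_+|/d$, so both inequalities persist.

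Within time $O(\log d)$, each pair therefore reaches $\pm(\delta/2,\delta/2)+o(1)$. Since $\ell$ is even, Lemma 5.4 applies from that moment, up to sign and uniformly in $k$, with the same function $G$ for all $k$. The delays of order $\log d$ are $o(d)$. Thus all $|\beta_k|$ agree up to $o(1)$, and all $a_k$ are bounded for times $O(d)$. Together with the bounds in Lemma 5.4, this confirms the second and third assumptions.

**Step three: the off-diagonal entries stay small.** Under $L^\infty$, the norm $\|w_k'\|$ does not increase, because $Q\ge0$. By (10),

$$w_k^\top\nabla_{w_k}\ell_k\ge-C(1+|a_kb_k|)^2\|w_k\|^2 .$$

Since $\dot A=-d^{-1}\nabla_AL$, the relative growth rate of $\|w_k\|$ is at most $C(1+|a_kb_k|)^2/d$, apart from the additive gradient error.

While $|\beta_k|\le1$, this rate is $C/d$, with $C$ independent of $K$ and $\bar\beta$. That period lasts at most $2\tau_*$, and the remaining period lasts $O(d)$. Grönwall's inequality bounds the off-diagonal parts by $d^C\sigma$. This is $o(\sigma^{3/4})$ for large $K$, which closes the continuity argument.

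**Step four: conclusion.** The off-diagonal parts have a vanishing effect on the prediction, and the signs cancel because $\psi$ is odd. Coordinate $k$ thus follows $(1+v_k)\phi_{|\beta_k|}$, with $v_k=o(1)$ after time $C_K\log d$.

For $\alpha>0$, this gives parts 2 and 3. Monotonicity of the loss, with $x\uparrow\beta_\alpha$, gives the bound at later times. For $\alpha=0$, the error reaches $1-F(0)+o(1)$ by time $C_K\log d$, and Theorem 4.2 gives part 1. ∎
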